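# The Mayer Problem for Second Order Differential Inclusions: Euler–Lagrange Conditions and Convexity of Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çiçek and Mahmudov proved that the Euler–Lagrange and transversality conditions are sufficient for optimality in the Mayer problem for $x''\in F(x,x')$ when the graph of $F$, the initial sets and the cost are convex. We replace convexity of the graph by star-shapedness of the reachable sets. The adjoint inclusion may then have a quadratic error, subject to a local nondegeneracy condition that is automatic in the convex case and contains the sharp constant $4$.

We also obtain an exact criterion. Suppose that the initial sets are compact and convex, that $F$ has compact convex values and linear growth, and that its Hamiltonian is locally $C^{1,1}$ for nonzero covectors. Then the local Euler–Lagrange conditions characterize optimality for every finite convex cost if and only if the final reachable set is convex. If $d$ is the Hausdorff distance from this set to its convex hull, the largest error of the conditions over 1-Lipschitz convex costs lies between $d$ and $C_\theta d^\theta$ for every $\theta\in(0,1/2)$. The upper bound fails for $\theta>1/2$. For semiconcave Hamiltonians the corresponding results hold when all horizons are considered together.

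**Keywords:** Mayer problem, second order differential inclusion, Euler–Lagrange inclusion, transversality, reachable set.

## 1 Introduction

First order conditions in optimal control are usually shown to be sufficient by assuming that the Hamiltonian is concave in the state. This goes back to Mangasarian and Arrow [14,17]. For second order differential inclusions with initial constraints the corresponding theorem is due to Çiçek and Mahmudov [7, Theorem 4.1]. It has since been extended to state constraints and to higher order [8,13]. The non-convex version [7, Theorem 4.2] still requires a global supergradient of the Hamiltonian along the given arc.

Without concavity, sufficiency is obtained from Riccati inequalities on the whole time interval, as in Zeidan [18], or from information on the value function [4]. The work closest to ours is that of Caroff and Frankowska [6]. For a given smooth Bolza problem, they relate sufficiency of the maximum principle to the absence of shocks and to differentiability of the value function. Convexity of reachable sets of nonlinear equations is studied in [16]. Lew, Bonalli and Pavone [12] show, for smooth fully actuated systems, that the endpoints of extremals generate the convex hull of the reachable set. We ask the converse question: when does *every* extremal end at a supporting hyperplane?

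Let $F:\mathbb R^{2n}\to P(\mathbb R^n)$ be a multivalued mapping, let $\varphi$ be a proper convex function on $\mathbb R^{2n}$, and let $M,N\subset\mathbb R^n$ be nonempty convex sets. For $0<T\le1$ consider the problem

$$\text{minimize }\ \varphi(x(T),x'(T)),\tag{1}$$
$$x''(t)\in F(x(t),x'(t)),\quad\text{a.e. }t\in[0,T],\tag{2}$$
$$x(0)\in M,\quad x'(0)\in N.\tag{3}$$

The problem of [7] is the case $T=1$. An arc is *feasible* if $x$ and $x'$ are absolutely continuous and satisfy (2), (3). We write $z=(x,u)$ for points of $\mathbb R^{2n}$ and $z(t)=(x(t),x'(t))$ along an arc. The *reachable set* $R(T)$ consists of the endpoints $z(T)$ of feasible arcs on $[0,T]$, and $R(0)=M\times N$.

In Section 2 we prove a sufficiency theorem that contains [7, Theorem 4.1] and needs no convexity, closedness or continuity of $F$. Sections 3 and 4 show that, under Conditions I and II below, convexity of the reachable sets is the exact condition for sufficiency. The main result is Theorem 4.1.

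The Hamiltonian and the argmaximum set of $F$ are

$$H(z,r)=\sup_{v\in F(z)}\langle r,v\rangle,\qquad F(z;r)=\{v\in F(z):\langle r,v\rangle=H(z,r)\}.$$

An *adjoint pair* $\{x^*,v^*\}$ consists of an absolutely continuous $x^*$ and an integrable $v^*$ such that $q=-{x^*}'-v^*$ is, after a change on a null set, absolutely continuous. Put

$$p=(q,x^*),\qquad \zeta=(-q',v^*).\tag{4}$$

In [7] both ${x^*}'$ and $v^*$ are absolutely continuous, so that $\zeta=({x^*}''+{v^*}',v^*)$. We use the larger class because the necessary conditions provide only this much regularity. The conditions of [7, Theorem 4.1] on a feasible arc $\tilde x$ read as follows:

- (i) $H(z,x^*(t))-H(\tilde z(t),x^*(t))\le\langle\zeta(t),z-\tilde z(t)\rangle$ for a.e. $t$ and all $z$;
- (ii) $-p(T)\in\partial\varphi(\tilde z(T))$;
- (iii) $\langle p(0),z-\tilde z(0)\rangle\le0$ for all $z\in M\times N$;
- (iv) $\tilde x''(t)\in F(\tilde z(t);x^*(t))$ for a.e. $t$.

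Here (i) is the Euler–Lagrange inclusion for the locally adjoint mapping, written out. Its local form is

- (i′) for a.e. $t$, the inequality in (i) holds with a remainder $o(|z-\tilde z(t)|)$ as $z\to\tilde z(t)$.

For convex $F$, conditions (i) and (i′) coincide.

**Definition 1.1.** A feasible arc with an adjoint pair satisfying (i′), (iii), (iv) is called an *extremal* on $[0,T]$.

**Definition 1.2.** Let $\kappa,\sigma\ge0$ be measurable, with $\kappa$ integrable. A feasible arc and an adjoint pair satisfy the *quadratic Euler–Lagrange inequality* if, for a.e. $t$, all $z\in R(t)$ and all $v\in F(z)$,

$$\langle x^*(t),v-\tilde x''(t)\rangle-\langle\zeta(t),z-\tilde z(t)\rangle\le\kappa(t)|z-\tilde z(t)|^2-\sigma(t)|v-\tilde x''(t)|^2.\tag{5}$$

Conditions (i) and (iv) imply (5) with $\kappa=\sigma=0$.

**Condition I.** The sets $M,N$ are compact. The values of $F$ are nonempty, compact and convex, and $|v|\le c_*(1+|z|)$ for $v\in F(z)$. The function $H$ is locally semiconcave on $\mathbb R^{2n}\times(\mathbb R^n\setminus\{0\})$, that is, near each point $H-C|\cdot|^2$ is concave for some $C$.

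**Condition II.** Condition I holds, and $H$ has a locally Lipschitz gradient on $\mathbb R^{2n}\times(\mathbb R^n\setminus\{0\})$.

For example, let $F(z)$ be a ball whose centre and radius have linear growth. The requirements on $F$ in Condition I hold if the centre is locally $C^{1,1}$ and the radius is locally semiconcave. Those in Condition II hold if both are locally $C^{1,1}$. These conditions force the values of $F$ to be strictly convex. They are not used in Section 2.

## 2 Sufficient Conditions of Optimality for the Non-convex Mayer Problem

Throughout this section $\tilde x$ is feasible on $[0,T]$ and an adjoint pair satisfies (5) and (iii). The failure of $R(t)$ to be star-shaped about $\tilde z(t)$ is measured by

$$\varepsilon(t)=\sup\{\operatorname{dist}(\tilde z(t)+\lambda(z-\tilde z(t)),R(t)):z\in R(t),\ 0\le\lambda\le1\}.$$

For a feasible arc $x$ on an interval $[0,t_1]\subset[0,T]$ put $y=x-\tilde x$ and $e=(y,y')$. Given an absolutely continuous $\mu\ge0$, define

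$$\psi_\mu=\langle p,e\rangle-\mu|e|^2,\qquad g_\mu(t)=\sup_{z\in R(t)}\{\langle p(t),z-\tilde z(t)\rangle-\mu(t)|z-\tilde z(t)|^2\}.$$

Quadratic corrections of this kind are used in [18], and $g_\mu$ is a version of Fukushima's regularized gap function [11]. By (4),

$$\frac d{dt}\langle p,e\rangle=\langle x^*,y''\rangle-\langle\zeta,e\rangle .$$

Using (5) and $2|\langle y,y'\rangle|\le|e|^2$, we obtain

$$\psi_\mu'\le(\kappa+\mu-\mu')|e|^2+2\mu|e||y''|-\sigma|y''|^2.\tag{6}$$

We agree that $0/0=0$ and $a/0=+\infty$ for $a>0$. Wherever $\sigma>0$ or $\mu=0$, it follows that

$$\psi_\mu'\le(\kappa+\mu-\mu'+\mu^2/\sigma)|e|^2.\tag{7}$$

**Lemma 2.1.** If $\mu(t)>0$, then at the time $t$ we have $0\le g_\mu\le|p|^2/(4\mu)$. Moreover, for all $e\in R(t)-\tilde z(t)$ and $\lambda\in[0,1]$,

$$\lambda\langle p,e\rangle-\lambda^2\mu|e|^2\le g_\mu+|p|\varepsilon.\tag{8}$$

**Proof.** Put $S=R(t)-\tilde z(t)$, $w=p/(2\mu)$ and $\delta=\operatorname{dist}(w,S)$. Since $0\in S$, we have $\delta\le|w|$. Completing the square gives $g_\mu=\mu(|w|^2-\delta^2)$, which proves the first assertion.

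The left side of (8) minus $g_\mu$ equals $\mu(\delta^2-|w-\lambda e|^2)$. If this number is positive, it is at most

$$2\mu|w|\,(\delta-|w-\lambda e|)\le|p|\operatorname{dist}(\lambda e,S)\le|p|\varepsilon.\qquad\blacksquare$$

**Lemma 2.2.** Let $\mu>0$ and $|p|\varepsilon\le\eta$ on $[a,b]\subset[0,T]$, and let $k,h\ge0$ be integrable. Suppose that every feasible arc satisfies

$$\psi_\mu'\le k\mu|e|^2+h$$

almost everywhere on the part of $[a,b]$ where it is defined. Then, for $0<\lambda<1$,

$$g_\mu(b)\le\Big(g_\mu(a)+\frac{\eta}{1-\lambda}+\int_a^bh\Big)\exp\Big(\frac1\lambda\int_a^bk\Big).\tag{9}$$

**Proof.** Let $\hat\psi$ and $\hat g$ be obtained by adding $\eta/(1-\lambda)+\int_t^bh$ to $\psi_\mu(t)$ and $g_\mu(t)$. The left side of (8) equals $\lambda\psi_\mu+\lambda(1-\lambda)\mu|e|^2$. Hence

$$\hat\psi'\le k\mu|e|^2\le k\,\frac{\hat g-\lambda\hat\psi}{\lambda(1-\lambda)}.$$

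Put $J(t)=\exp\big((1-\lambda)^{-1}\int_a^tk\big)$ and $G(t)=\sup_{a\le s\le t}J(s)\hat g(s)$. The function $G$ is nondecreasing, and it is bounded by Lemma 2.1. The last inequality gives $(J\hat\psi)'\le kG/(\lambda(1-\lambda))$. Integrating and taking the supremum over feasible arcs on $[0,t]$, we get

$$J(t)\hat g(t)\le\hat g(a)+\frac1{\lambda(1-\lambda)}\int_a^tkG .$$

The right side is nondecreasing, so it also bounds $G(t)$. Apply Gronwall's inequality and divide by $J(b)$. Since $\frac1{\lambda(1-\lambda)}-\frac1{1-\lambda}=\frac1\lambda$, the result is (9). $\blacksquare$

**Theorem 2.1.** Let $\tilde x$ and an adjoint pair satisfy (5) and (iii). Suppose that the closure of $R(t)$ is star-shaped about $\tilde z(t)$ for every $t\in[0,T]$. Suppose also that for each $\tau\in[0,T)$ there is $b\in(\tau,T]$ for which one of the following holds:

(a) $\displaystyle\int_\tau^b\frac{K(t)}{\sigma(t)}\,dt<\infty$, where $K(t)=\displaystyle\int_\tau^t\kappa$;

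(b) there are constants $\kappa_0,c,D$ such that, for a.e. $t\in(\tau,b)$, all $z\in R(t)$ and all $v\in F(z)$,

$$\kappa(t)\le\kappa_0<4c,\qquad\sigma(t)\ge c(t-\tau)^2,\qquad|v-\tilde x''(t)|\le D(1+|z-\tilde z(t)|).$$

Then, for every $t\in[0,T]$,

$$\langle p(t),z-\tilde z(t)\rangle\le0\quad\text{for all }z\in R(t).\tag{10}$$

If (ii) also holds, then $\tilde x$ is a global minimizer of (1)–(3).

**Proof.** We have $\varepsilon\equiv0$. Let $\tau$ be the supremum of the numbers $t_1\le T$ such that (10) holds on $[0,t_1]$. By (iii) and continuity along each feasible arc, (10) holds at $\tau$. Suppose that $\tau<T$.

It is enough to find $\mu\ge0$ such that $g_\mu\le0$ on a right neighbourhood of $\tau$. Indeed, star-shapedness then gives $\langle p,e\rangle\le\lambda\mu|e|^2$ for all $\lambda\in(0,1]$. Letting $\lambda\to0$ extends (10) beyond $\tau$, a contradiction.

*Case (a).* Put $m(t)=1+\int_\tau^t(2+4K/\sigma)$, and decrease $b$ so that $m\le2$ on $[\tau,b]$. For $\mu=mK$ we have $\mu(\tau)=0$ and

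$$\mu'=m\kappa+2K+4K^2/\sigma\ge\kappa+\mu+\mu^2/\sigma .$$

Thus $\psi_\mu(\tau)\le0$, and $\psi_\mu'\le0$ by (7). Hence $g_\mu\le0$ on $[\tau,b]$.

*Case (b).* We use an argument of Nagumo type [15]. Increasing $\kappa_0$ if necessary, assume $c\le\kappa_0<4c$. Write $s=t-\tau$.

First take $\mu_1=m_1s$ with $m_1=\kappa_0+2$, and decrease $b$ so that $(1+2D)\mu_1\le1$. By (6),

$$\psi_{\mu_1}'\le-|e|^2+2\mu_1D|e|\le m_1^2D^2s^2 .$$

Since $\psi_{\mu_1}(\tau)\le0$, we obtain $g_{\mu_1}(\tau+s)\le m_1^2D^2s^3/3$.

Next take $\mu=ms$ with $m=\sqrt{\kappa_0c}<m_1$. Inequality (8) for $\mu_1$, with $\lambda=m/m_1$, gives $g_\mu\le(m_1/m)g_{\mu_1}$. Therefore

$$g_\mu(\tau+s)\le Cs^3.\tag{11}$$

On the other hand, (7) gives

$$\psi_\mu'\le(2\kappa_0-m+\mu)|e|^2=\Big(1+\frac\alpha s\Big)\mu|e|^2,\qquad\alpha=2\sqrt{\kappa_0/c}-1\in[1,3).$$

Choose $\lambda\in(\alpha/3,1)$ and apply Lemma 2.2 on $[\tau+\delta,\tau+s]$ with $h=\eta=0$. By (11),

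$$g_\mu(\tau+s)\le C\delta^3(s/\delta)^{\alpha/\lambda}\exp(1/\lambda).$$

The right side tends to zero as $\delta\downarrow0$. This proves (10).

Finally, (ii) and (10) give $\varphi(z)-\varphi(\tilde z(T))\ge-\langle p(T),z-\tilde z(T)\rangle\ge0$ for all $z\in R(T)$. $\blacksquare$

**Remark 2.1.** If $F$ is convex, then every $R(t)$ is convex, and (a) holds with $\kappa=\sigma=0$. Thus Theorem 2.1 contains [7, Theorem 4.1].

The theorem also applies to bang-bang arcs. Let $F(z)=f(z)+[-1,1]^n$, with $f$ and its derivative Lipschitz. Taylor's formula shows that every extremal satisfies (5) with bounded $\kappa$ and $\sigma=\frac14\min_i|x_i^*|$. Then (a) holds whenever the zeros of the functions $x_i^*$ are simple, however large $\kappa$ is.

Case (b) goes beyond the Riccati argument of case (a). For $\kappa_0/c>1/4$, the inequality $\mu'\ge\kappa_0+\mu^2/(cs^2)$ has no solution on any interval $(0,\delta)$, because it makes $s\frac d{ds}\arctan(\mu/s)$ bounded below by a positive constant.

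**Example 2.1.** *The constant $4$ in (b) cannot be increased, even when all reachable sets are convex.* Let $n=3$, $T=1$, $M=\mathbb R^3$, $N=\{0\}\times\mathbb R\times(-\infty,0]$, and

$$Q(s,\xi,w)=s^2(w-\tfrac12)^2-(2\xi+\tfrac s2)^2 .$$

With $s=\min\{1,|u_1|\}$, define

$$F(x,u)=\{(1,w,\omega):|w|\le1,\ -3\le\omega\le\min\{0,-Q(s,u_2,w)\}\}.$$

The choice $w=1/2$, $\omega=0$ is always admissible. Hence $R(t)=\mathbb R^3\times\{t\}\times\mathbb R\times(-\infty,0]$. Take

$$\tilde x=(t^2/2,0,0),\qquad x^*=(0,-t^2,1),\qquad v^*=(0,2t,0).$$

Then $q=0$ and (iii) holds.

For $z\in R(t)$ and $v\in F(z)$ write $\xi=u_2$ and $\omega=-Q(t,\xi,w)-\delta$, where $\delta\ge0$. The left side of (5) equals $4\xi^2-t^2w^2-\delta$. Moreover, $|\omega|\le3$ and $|\omega|\le(\delta+4\xi^2)+(2t^2|w|+2t|\xi|)$. These two bounds imply

$$\omega^2\le6(\delta+4\xi^2)+(2t^2|w|+2t|\xi|)^2\le6\delta+32\xi^2+8t^2w^2 .$$

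Thus (5) holds with $\kappa=4+32t^2$ and $\sigma=t^2/(1+8t^2)$. Condition (a) holds at every $\tau>0$. At $\tau=0$ all requirements of (b) hold except $\kappa_0<4c$, and $\kappa_0/c$ can be taken arbitrarily close to $4$.

For $\varphi=\frac12(u_2+1)^2-u_3$, condition (ii) holds. However, $\tilde x$ has cost $1/2$, while the minimum is $0$.

We now drop the assumption on the shape of the reachable sets. We use a growth condition familiar from bang-bang theory:

$$\operatorname{meas}\{t\in[0,T]:\sigma(t)\le s\}\le cs\quad\text{for all }s>0.\tag{12}$$

For $0<s\le1$ it implies

$$\int_0^T\frac{dt}{\max\{\sigma,s\}}=\int_s^\infty\operatorname{meas}\{\sigma\le\rho\}\,\frac{d\rho}{\rho^2}\le1+c\log\frac1s.\tag{13}$$

**Theorem 2.2.** Let (5), (iii) and (12) hold, with $\kappa\le\kappa_0$. Suppose that $|p(t)|$ and $|z-\tilde z(t)|$ are at most $D$ for all $t$ and $z\in R(t)$, and that $|v-\tilde x''(t)|\le D$ for a.e. $t$ and all $z\in R(t)$, $v\in F(z)$. Then for every $\theta\in(0,1/2)$ there is $C=C(\theta,\kappa_0,c,D)$ such that

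$$\langle p(T),z-\tilde z(T)\rangle\le C\sup_{0\le t\le T}\varepsilon(t)^\theta,\qquad z\in R(T).$$

**Proof.** The left side is at most $D^2$. So it is enough to bound it by $C\bar\varepsilon^{\,\theta}$ for every $\bar\varepsilon\in(0,1]$ with $\bar\varepsilon\ge\sup\varepsilon(t)$.

Put $s=\bar\varepsilon^{1/2}$, and choose a constant $\mu\in(0,1]$ with $c\mu\le1-2\theta$. Where $\sigma>s$ we use (7). Where $\sigma\le s$ we use (6) and $2\mu|e|D\le\mu^2|e|^2/s+sD^2$. The hypothesis of Lemma 2.2 then holds with

$$k=1+\frac{\kappa_0}\mu+\frac\mu{\max\{\sigma,s\}},\qquad h=sD^2\mathbf 1_{\{\sigma\le s\}},\qquad\eta=D\bar\varepsilon .$$

By (iii), $g_\mu(0)=0$. Taking $\lambda=1/2$ in (9) and using (12), (13), we find

$$g_\mu(T)\le(2D+cD^2)\exp(4+2\kappa_0/\mu)\,\bar\varepsilon^{\,1-c\mu}\le C_1\bar\varepsilon^{\,2\theta}.$$

Now (8) with $\lambda=\bar\varepsilon^{\,\theta}$ gives $\langle p(T),e\rangle\le(D^2+C_1+D)\bar\varepsilon^{\,\theta}$. $\blacksquare$

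## 3 Necessary and Sufficient Conditions of Optimality for All Horizons

Assume Condition I. Semiconcave functions are locally Lipschitz [5], and $H$ is positively homogeneous in $r$. So for each closed ball $B\subset\mathbb R^{2n}$ there is $L$ such that

$$|H(z_1,r)-H(z_2,r)|\le L|r||z_1-z_2|\tag{14}$$

for $z_1,z_2$ in a neighbourhood of $B$. In particular $F$ is locally Lipschitz. By the standard existence and compactness theorems for convex-valued inclusions of linear growth [2,9], the sets $R(t)$ are nonempty, compact and contained in one ball. Put

$$d(T)=\max_{a\in\operatorname{conv}R(T)}\operatorname{dist}(a,R(T)),\qquad E(T)=\sup\langle p(T),z-\tilde z(T)\rangle,$$

where the supremum is over all $z\in R(T)$ and all extremals on $[0,T]$ with $|p(T)|=1$. Every extremal satisfying (ii) obeys

$$\varphi(\tilde z(T))-\inf_{R(T)}\varphi\le|p(T)|\,E(T).\tag{15}$$

Taking linear costs shows that $E(T)$ is exactly the supremum of the errors of arcs satisfying (i′), (ii)–(iv), over all 1-Lipschitz convex costs.

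Constants below depend on the problem only through bounds for $M$ and $N$, the number $c_*$, and the constants of Condition I or II on compact sets.

**Lemma 3.1.** Assume Condition I, and let $B$ be a closed ball. There is $C$ with the following property. Suppose that (i′) and (iv) hold on $[0,T]$, that $\tilde z(t)\in B$ for all $t$, and that $|p(t_0)|=1$ for some $t_0$. Then

$$C^{-1}\le|p(t)|\le C,\qquad\operatorname{meas}\{t:|x^*(t)|\le s\}\le Cs\quad(s>0),\tag{16}$$

and (5) holds for all $z\in B$, with $\kappa=C|x^*|$ and $\sigma=|x^*|/C$.

**Proof.** By (i′) and (14), $|\zeta|\le L|x^*|$. Hence $|p'|\le(L+1)|p|$, and there are constants $\alpha,\Lambda>0$ with $\alpha\le|p|\le\alpha^{-1}$ and $|p'|\le\Lambda$.

Choose $s_0>0$ and an integer $m$ such that $(L+1)(s_0+\Lambda/m)\le\alpha/2$. Divide $[0,T]$ into $m$ equal intervals. Suppose that one of them contains a point $t_1$ with $|x^*(t_1)|\le s_0$. Then $|q(t_1)|\ge\alpha-s_0$. Put $\nu=-q(t_1)/|q(t_1)|$. Since ${x^*}'=-q-v^*$, on this interval we have

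$$\langle\nu,{x^*}'\rangle\ge\alpha-s_0-\Lambda/m-L(s_0+\Lambda/m)\ge\alpha/2 .$$

Therefore $\operatorname{meas}\{|x^*|\le s\}\le4ms/\alpha$ for $s\le s_0$. For larger $s$ the bound $s/s_0$ is trivial. This proves (16).

If $x^*(t)=0$, then $\zeta(t)=0$ and (5) is trivial. Otherwise, by homogeneity, we may assume that $r=x^*(t)$ is a unit vector. Write $\tilde v=\tilde x''(t)$. By compactness there is $C_0>0$, independent of $r$, such that $H-C_0|\cdot|^2$ is concave on a convex neighbourhood of $B\times\{r':|r'-r|\le1/2\}$. We take $C_0\ge\operatorname{diam}F(B)$.

By the Hahn–Banach theorem, the partial supergradient $\zeta$ extends to a supergradient $(\zeta,\bar v)$ of the semiconcave function $H$ at $(\tilde z,r)$. By (iv), $\tilde v$ is a subgradient of $H(\tilde z,\cdot)$ at $r$, so $\bar v=\tilde v$. Consequently, for $z\in B$, $v\in F(z)$ and $|r'-r|\le1/2$,

$$\langle r',v\rangle\le H(z,r')\le\langle r',\tilde v\rangle+\langle\zeta,z-\tilde z\rangle+C_0(|z-\tilde z|^2+|r'-r|^2).$$

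The choice $r'=r+(v-\tilde v)/(2C_0)$ gives (5) with $\kappa=C_0$ and $\sigma=1/(4C_0)$. $\blacksquare$

The next lemma is Clarke's necessary condition in our notation.

**Lemma 3.2.** Assume Condition I, and let $\varphi$ be finite and convex. Every minimizer of (1)–(3) has an adjoint pair satisfying (i′), (ii)–(iv).

**Proof.** We use [9, Theorem 3.2.6] without state constraints. It concerns a locally Lipschitz inclusion with nonempty compact convex values, a locally Lipschitz terminal cost and a free right endpoint. For each minimizer $\tilde z$ it gives an absolutely continuous $p$ such that $p(0)$ is normal to the initial set, $-p(T)\in\partial\varphi(\tilde z(T))$, and $(-p',\tilde z')$ belongs a.e. to the generalized gradient of the Hamiltonian at $(\tilde z,p)$.

Apply this to $z'\in\{u\}\times F(z)$, whose Hamiltonian is $\langle q,u\rangle+H(z,r)$. Write $p=(q,x^*)$ and $v^*=-{x^*}'-q$. We obtain (ii) and (iii), and $(\zeta,\tilde x'')$ belongs to the generalized gradient of $H$ at $(\tilde z,x^*)$.

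Where $x^*\ne0$, this gradient is the superdifferential, by semiconcavity [5]. This gives (i′). It also gives (iv), because a supergradient of the convex function $H(\tilde z,\cdot)$ is its gradient. Where $x^*=0$, inequality (14) forces $\zeta=0$, and (i′), (iv) are immediate. $\blacksquare$

**Theorem 3.1.** Assume Condition I. For every $\theta\in(0,1/2)$ there is $C_\theta$ such that

$$d(T)\le E(T)\le C_\theta\sup_{0\le t\le T}d(t)^\theta,\qquad0<T\le1.\tag{17}$$

In particular, the following statements are equivalent:

1. For every $T\in(0,1]$ and every finite convex $\varphi$, conditions (i′), (ii)–(iv) are necessary and sufficient for optimality in (1)–(3).
2. The set $R(T)$ is convex for every $T\in(0,1]$.

**Proof.** By Lemma 3.1, all extremals with $|p(T)|=1$ satisfy the hypotheses of Theorem 2.2 with the same constants. Since $\varepsilon(t)\le d(t)$, the upper bound follows.

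For the lower bound suppose that $d(T)>0$. Choose $a\in\operatorname{conv}R(T)$ at distance $d(T)$ from $R(T)$, and apply Lemma 3.2 to the cost $|z-a|$. We obtain an extremal with

$$|a-\tilde z(T)|=d(T),\qquad p(T)=(a-\tilde z(T))/d(T).$$

Therefore

$$E(T)\ge\max_{z\in R(T)}\langle p(T),z-\tilde z(T)\rangle\ge\langle p(T),a-\tilde z(T)\rangle=d(T).$$

Necessity always holds by Lemma 3.2. By (15) and the remark following it, sufficiency for all finite convex costs is equivalent to $E(T)=0$. The equivalence now follows from (17). $\blacksquare$

## 4 Necessary and Sufficient Conditions of Optimality for the Mayer Problem with Fixed Horizon

Under Condition II nothing has to be assumed about the intermediate reachable sets. With $r=x^*$ and $\nabla_zH(z,0)=0$, conditions (i′) and (iv) become

$$x'=u,\quad u'\in F(z;r),\quad q'=-\nabla_xH(z,r),\quad r'=-q-\nabla_uH(z,r).\tag{18}$$

For $r\ne0$ we have $F(z;r)=\{\nabla_rH(z,r)\}$. The system is in general discontinuous at $r=0$, and extremals can pass through this set. For smooth control-affine systems with controls in a ball, such passages are studied in [1,3]. We need the following estimate.

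**Lemma 4.1.** Assume Condition II. For each value $(z,p)$ with $p\ne0$, prescribed at $t=0$ or at $t=1$, system (18) has a unique solution on $[0,1]$. The map

$$\Psi:(z(0),p(0))\mapsto\big(z(1),p(1)/|p(1)|\big)$$

is a bijection of $X=\mathbb R^{2n}\times S^{2n-1}$. Both $\Psi$ and $\Psi^{-1}$ are Hölder continuous on bounded sets, with every exponent $\gamma\in(0,1)$.

**Proof.** The right side of (18) is upper semicontinuous with nonempty compact convex values, so local solutions exist [2, Chapter 2]. Linear growth keeps $z$ in a ball $B$, and then $|p'|\le(L+1)|p|$. Hence solutions extend to $[0,1]$.

Take two solutions whose data at $t_0\in\{0,1\}$ lie in a fixed bounded subset of $X$. Both satisfy (16), so $r_1,r_2\ne0$ almost everywhere. The function $\nabla_zH$ is positively homogeneous of degree one in $r$, and is therefore Lipschitz on bounded sets. The function $\nabla_rH$ is homogeneous of degree zero, so

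$$|\nabla_rH(z_1,r_1)-\nabla_rH(z_2,r_2)|\le C\big(|z_1-z_2|+|r_1-r_2|/|r_1|\big).$$

For $\mu,s\in(0,1]$ put $W=\mu|z_1-z_2|+|p_1-p_2|$. The derivatives of both solutions are bounded. Hence, with $C_1$ independent of $\mu$ and $s$,

$$|W'|\le C_1\Big(\frac1\mu+\frac\mu{\max\{|r_1|,s\}}\Big)W+C_1\mathbf 1_{\{|r_1|\le s\}}.$$

Gronwall's inequality, (16) and (13) now give

$$W(t)\le C_\mu\,(W(t_0)+s)\,s^{-C_2\mu},$$

where $C_2$ is independent of $\mu$. Choose $\mu$ with $C_2\mu\le1-\gamma$. If $W(t_0)=0$, letting $s\to0$ proves uniqueness. If $0<W(t_0)\le1$, the choice $s=W(t_0)$ proves the Hölder estimate. For larger $W(t_0)$ the estimate follows from boundedness.

Finally, (18) is invariant under multiplication of $p$ by positive constants, and $|p|$ stays bounded away from zero. The assertions about $\Psi$ follow. $\blacksquare$

For a nonempty compact convex set $A\subset\mathbb R^{2n}$, let

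$$\Sigma(A)=\{(z,p)\in X:z\in A,\ \langle p,a-z\rangle\le0\text{ for all }a\in A\}.$$

We record two standard properties of this unit normal bundle.

**Lemma 4.2.** There is a homeomorphism $j:S^{2n-1}\to\Sigma(A)$ such that $|j(\xi)-j(-\xi)|>1$ for all $\xi$. There is also a continuous map $\rho$ from $\{\omega\in X:\operatorname{dist}(\omega,\Sigma(A))\le1/4\}$ to $\Sigma(A)$ such that

$$|\rho(\omega)-\omega|\le7\operatorname{dist}(\omega,\Sigma(A)).$$

**Proof.** Let $\pi$ be the metric projection onto $A$. The map $(z,p)\mapsto z+p$ is a homeomorphism from $\Sigma(A)$ onto the boundary of the convex body $\{w:\operatorname{dist}(w,A)\le1\}$. Its inverse is $w\mapsto(\pi w,w-\pi w)$. Parametrize this boundary radially from a point of $A$. Opposite rays meet it at points at least $2$ apart, so the corresponding points of $\Sigma(A)$ are at least $\sqrt2$ apart. This defines $j$.

For $\omega=(z,p)$ put $w=z+p$ and

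$$\rho(\omega)=\Big(\pi w,\frac{w-\pi w}{|w-\pi w|}\Big).$$

Let $(z_0,p_0)$ be a nearest point of $\Sigma(A)$ to $\omega$, at distance $\delta\le1/4$. Both $\pi$ and $I-\pi$ are nonexpansive, so $|\pi w-z_0|\le2\delta$ and $|w-\pi w-p_0|\le2\delta$. Thus $\rho$ is well defined and continuous, and $\rho(\omega)$ is within $6\delta$ of $(z_0,p_0)$. $\blacksquare$

**Theorem 4.1.** Assume Condition II and let $T=1$. For every $\theta\in(0,1/2)$ there is $C_\theta$ such that

$$d(1)\le E(1)\le C_\theta\,d(1)^\theta.\tag{19}$$

In particular, conditions (i′), (ii)–(iv) are necessary and sufficient for optimality in (1)–(3) for every finite convex $\varphi$ if and only if $R(1)$ is convex.

**Proof.** The lower bound is in (17), and the last assertion follows from (19) as in Theorem 3.1. It remains to prove the upper bound. Put

$$d=d(1),\quad A=\operatorname{conv}R(1),\quad\Sigma_0=\Sigma(M\times N),\quad\Sigma_1=\Sigma(A),\quad\gamma=\sqrt{2\theta}.$$

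The terminal values of extremals with $|p(1)|=1$ form exactly the set $\Psi(\Sigma_0)$. Since $E(1)\le\operatorname{diam}A$, we may assume that $d$ is smaller than a suitable positive constant, which we take less than $1$. The case $d=0$ is included.

We first show that every point $(z,p)\in\Sigma_1$ is close to $\Psi(\Sigma_0)$. Put $w=z+p$, and let $y$ be a nearest point of $R(1)$ to $w$. Since $\langle p,z-y\rangle\ge0$,

$$1+|z-y|^2\le|w-y|^2\le(1+d)^2 .$$

Thus $|z-y|\le\sqrt{3d}$. The vector $p_1=(w-y)/|w-y|$ satisfies $|p_1-p|\le2|z-y|$. Lemma 3.2 for the cost $|\cdot-w|$ shows that $(y,p_1)\in\Psi(\Sigma_0)$. Hence $\operatorname{dist}(\omega,\Psi(\Sigma_0))\le6\sqrt d$ for all $\omega\in\Sigma_1$. By Lemma 4.1,

$$\operatorname{dist}(\Psi^{-1}(\omega),\Sigma_0)\le Cd^{\gamma/2},\qquad\omega\in\Sigma_1 .$$

Let $\rho$ be the map of Lemma 4.2 for $M\times N$. For small $d$, the map $f=\rho\circ\Psi^{-1}:\Sigma_1\to\Sigma_0$ is well defined and continuous. Lemmas 4.1 and 4.2 give

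$$|\Psi(f(\omega))-\omega|\le\delta:=C'd^{\gamma^2/2}=C'd^\theta,\qquad\omega\in\Sigma_1.\tag{20}$$

We may assume that $\delta\le1/2$. Then $f(\omega)=f(\omega')$ implies $|\omega-\omega'|\le1$.

We claim that $f$ is onto. Otherwise it maps $\Sigma_1$ into $\Sigma_0$ with one point removed, a space homeomorphic to $\mathbb R^{2n-1}$. The Borsuk–Ulam theorem [10] says that every continuous map $S^{2n-1}\to\mathbb R^{2n-1}$ identifies a pair of antipodal points. With $j$ from Lemma 4.2 for $A$, we get $f(j(\xi))=f(j(-\xi))$ for some $\xi$. This contradicts $|j(\xi)-j(-\xi)|>1$.

Consequently, by (20), the terminal value $(\tilde z,\tilde p)$ of *every* normalized extremal is within $\delta$ of some $(z,p)\in\Sigma_1$. For $a\in R(1)$ we conclude that

$$\langle\tilde p,a-\tilde z\rangle\le\langle p,a-z\rangle+|z-\tilde z|+|\tilde p-p||a-\tilde z|\le(1+\operatorname{diam}A)\,\delta.\qquad\blacksquare$$

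**Example 4.1.** *The upper bounds in (17) and (19) fail for $\theta>1/2$.* Let $n=2$, $0<h\le1/2$, $M=[-1,1]\times\{0\}$, $N=\{0\}$, and

$$F(x,u)=\{(0,2h^2\sin(x_1/h))\}.$$

Condition II holds with constants independent of $h$. We have

$$R(t)=\{(a,\ t^2h^2\sin(a/h),\ 0,\ 2th^2\sin(a/h)):|a|\le1\},$$

so $d(t)\le5h^2$. The arc $\tilde x=0$ is an extremal with

$$q(t)=\big(h(1-t)^2-h,\ 1\big),\qquad x^*(t)=\int_t^1q,\qquad v^*=0.$$

Here $p(1)=(-h,1,0,0)$. The point of $R(1)$ with $a=-1$ gives

$$E(1)\ge\frac{h-h^2}{\sqrt{1+h^2}}\ge\frac h3 .$$

Letting $h\to0$ excludes every exponent greater than $1/2$. We do not decide the endpoint case $\theta=1/2$.

**Example 4.2.** *A non-convex problem for which the conditions are necessary and sufficient.* Let $n=1$, let $M$ be a compact interval, let $N=\{0\}$, and put

$$F(x,u)=[-1,b(u)],\qquad b(u)=1+\frac1{1+\exp u}.$$

This describes a vehicle whose traction decreases with its velocity. Condition II holds. For $r>0$, the function $H(z,r)=rb(u)$ is bounded and strictly decreasing in $u$, so it has no global supergradient. Thus (i) fails whenever $x^*>0$ on a set of positive measure, and the sufficiency theorems of [7] do not cover such extremals.

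We check that $R(T)$ is convex. Put $\Theta(u)=\int_0^udv/b(v)$. A velocity with $u(0)=0$ is feasible exactly when $u'\ge-1$ and $(\Theta\circ u)'\le1$. For a given final velocity $a\in[-T,\Theta^{-1}(T)]$, the largest and smallest feasible velocities are

$$u_+(t)=\min\{\Theta^{-1}(t),\,a+T-t\},\qquad u_-(t)=\max\{-t,\,\Theta^{-1}(\Theta(a)-T+t)\}.$$

Truncating a constant between $u_-$ and $u_+$ gives another feasible velocity. Hence the displacements fill the interval between $X_-(a)$ and $X_+(a)$, where $X_\pm(a)=\int_0^Tu_\pm$.

The function $X_+$ is concave, since $u_+(t)$ is concave in $a$. The minimum value $m=m(a)\le a$ of $u_-$ satisfies $\Theta(a)-\Theta(m)-m=T$, and $X_-(a)=-m^2/2+\int_m^av\,dv/b(v)$. Differentiating, we find

$$m'=\frac{b(m)}{b(a)(1+b(m))}\le1,\qquad X_-'(a)=\frac{a-m}{b(a)} .$$

Both $a-m$ and $1/b(a)$ are nonnegative and nondecreasing, so $X_-$ is convex. Therefore $R(T)$, the sum of $M\times\{0\}$ and the region between $X_-$ and $X_+$, is convex. By Theorem 3.1, conditions (i′), (ii)–(iv) characterize the global minimizers for every $T\in(0,1]$ and every finite convex cost.

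## References

[1] A. A. Agrachev, C. Biolo, Switching in time-optimal problem with control in a ball, *SIAM J. Control Optim.* 56 (2018).

[2] J.-P. Aubin, A. Cellina, *Differential Inclusions*, Springer, 1984.

[3] J.-B. Caillau, J. Féjoz, M. Orieux, R. Roussarie, On singularities of minimum time control-affine systems, *SIAM J. Control Optim.* 60 (2022).

[4] P. Cannarsa, H. Frankowska, T. Scarinci, Sensitivity relations for the Mayer problem with differential inclusions, *ESAIM Control Optim. Calc. Var.* 21 (2015); arXiv:1402.4248.

[5] P. Cannarsa, C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.

[6] N. Caroff, H. Frankowska, *Optimality and Characteristics of Hamilton–Jacobi–Bellman Equations*, IIASA Working Paper WP-93-053, 1993.

[7] G. Çiçek, E. N. Mahmudov, The problem of Mayer for discrete and differential inclusions with initial boundary constraints, *Appl. Math. Inf. Sci.* 10 (2016), 1719–1728.

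[8] G. Çiçek, E. N. Mahmudov, Optimization of Mayer functional in problems with discrete and differential inclusions and viability constraints, *Turkish J. Math.* 45 (2021), 2084–2102.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[10] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[11] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming* 53 (1992), 99–110.

[12] T. Lew, R. Bonalli, M. Pavone, Convex hulls of reachable sets, arXiv:2303.17674.

[13] E. N. Mahmudov, Optimal control of differential inclusions with endpoint and state constraints and duality, arXiv:2009.07721.

[14] O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, *SIAM J. Control* 4 (1966), 139–152.

[15] M. Nagumo, Eine hinreichende Bedingung für die Unität der Lösung von Differentialgleichungen erster Ordnung, *Japanese J. Math.* 3 (1926), 107–112.

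[16] G. Reißig, Convexity of reachable sets of nonlinear ordinary differential equations, *Autom. Remote Control* 68 (2007); arXiv:1211.6080.

[17] A. Seierstad, K. Sydsæter, Sufficient conditions in optimal control theory, *Internat. Econom. Rev.* 18 (1977), 367–391.

[18] V. Zeidan, A modified Hamilton–Jacobi approach in the generalized problem of Bolza, *Appl. Math. Optim.* 11 (1984), 97–109.
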